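# A Cube-Root Regret Barrier for Online CV@R Portfolio Optimization with Last-Iterate Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far step-size tuning can improve the online portfolio method of Chaabouni. Each day, this method re-estimates the parameters of independent geometric Brownian assets, resumes an entropic stochastic mirror descent on a CV@R-penalized objective for $K$ iterations, and invests in the last iterate. We fix the number $m\ge4$ of assets and clip the estimators to a known, sufficiently wide compact box. For every horizon $T$ and every $K$, we construct one market on which every deterministic step-size sequence has regret at least $c\,(T/K^2)^{1/3}$. Conversely, an explicit sequence has regret at most $C\big((T/K^2)^{1/3}+\log^3(eK)\big)$ on the whole box. Up to logarithmic factors, $\sqrt T$ simulations per day are therefore necessary and sufficient for this method to have polylogarithmic regret. With a Euclidean projection, one simulation per day is enough.

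## 1 Introduction

The choice of a portfolio under a Conditional Value at Risk (CV@R) penalty has been studied by Rockafellar and Uryasev [RU00], by Costa, Gadat and Huang [CGH24], and, for unknown market parameters, by Chaabouni [Cha23]. The last of these works alternates between estimating the parameters and running stochastic mirror descent (SMD) on simulated returns. We ask the following question: with the best possible step sizes, how much does an investor lose by following this method? Three effects must be considered.

First, the parameters are estimated. Theorem 3 of [Cha23] addresses this effect by comparing the exact minima of the true and estimated objectives. However, the investor holds the point reached by the descent after finitely many simulations, and that theorem does not bound the error of this point.

Second, the simulations are noisy. Large steps keep the main weights of the portfolio fluctuating around their optimal values.

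Third, the update is multiplicative, so small weights move slowly. Azizian, Iutzeler, Malick and Mertikopoulos [AIMM21, AIMM22] have quantified this slowdown near the boundary of the simplex. Adjusting a weight of order $\varepsilon$ takes steps that sum to about $1/\varepsilon$.

The last two effects pull the step sizes in opposite directions. One might hope to satisfy both with an irregular schedule, for example by taking long steps early in each day and short steps just before investing. We prove that no deterministic schedule escapes the conflict, even one designed with full knowledge of the market. With a fixed number $m\ge4$ of independent assets, $T$ days and $K\le\sqrt T/\log^5(eT)$ simulations per day, the best worst-case regret over our parameter box is exactly of order $(T/K^2)^{1/3}$.

Section 2 describes the model, and Section 3 recalls the online method and the known rates. Section 4 presents the example and the two bounds, and Section 5 discusses their scope. The longer proofs are in Appendix A.

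## 2 Preliminaries

### 2.1 Problem

Let $Z=(Z_1,\dots,Z_m)$ be the vector of gross daily returns of $m$ assets. An **investment strategy** is a point of
$$\Delta_m=\Big\{u\in\mathbb R_+^m:\sum_{i=1}^m u_i=1\Big\}.$$
Given a risk level $\alpha\in(0,1)$ and a multiplier $\lambda>0$, we wish to minimize
$$J(u)=-\mathbb E\langle Z,u\rangle+\lambda\,CV@R_\alpha(u).$$

### 2.2 Risk constraint

The quantity $CV@R_\alpha(u)$ is minus the conditional mean of $\langle Z,u\rangle$ below its $\alpha$-quantile. By [RU00], $J(u)=\min_{\theta\in\mathbb R}p(u,\theta)$, where $p$ is the convex function
$$p(u,\theta)=-\mathbb E\langle Z,u\rangle-\lambda\theta+\frac\lambda\alpha\,\mathbb E\big(\theta-\langle Z,u\rangle\big)_+ .$$

**Remark.** The formula printed in [Cha23] uses the penalty $\theta+\mathbb E(\langle Z,u\rangle-\theta)_+/(1-\alpha)$. Suppose its multiplier satisfies $\lambda_0<1-\alpha$, as in the experiments of that work. Then its objective and stochastic gradient are $1-\lambda_0/(1-\alpha)$ times ours, with $\lambda=\lambda_0\alpha/(1-\alpha-\lambda_0)$. Our results thus cover that version too. Using net returns instead of gross returns only translates $\theta$ and the objective.

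### 2.3 Portfolio structure

The assets are independent geometric Brownian motions with parameters $\xi=(\mu,\sigma^2)$. Thus
$$Z_i=e^{\mu_i-\sigma_i^2/2+\sigma_iN_i},\qquad r_i:=\mathbb EZ_i=e^{\mu_i},$$
where the $N_i$ are independent standard normal variables. The parameters lie in a known box
$$\Xi=[\mu_-,\mu_+]^m\times[\sigma_-^2,\sigma_+^2]^m,\qquad 0<\sigma_-<\sigma_+,\quad \mu_+-\mu_->\log(1+\lambda).$$
The last condition ensures that the box contains our example.

We write $J_\xi$ and $p_\xi$ for the objectives in the market $\xi$. The minimizer of $p_\xi$, which is unique by Lemma 6, is $x^\star=(u^\star,\theta^\star)$, and the minimum is $p^\star$. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ may change from line to line. They depend only on $m,\alpha,\lambda,\Xi$ and the initial value $\theta_0$ below.

### 2.4 Stochastic Mirror Descent (SMD)

For $x=(u,\theta)$, set
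$$D=1+\frac\lambda\alpha\mathbf 1_{\{\langle Z,u\rangle\le\theta\}},\qquad g(x,Z)=(-DZ,\;D-1-\lambda).$$
Then $\nabla p_\xi(x)=\mathbb E_\xi\, g(x,Z)$. Given a simulated vector $Z^k$, let $D_k$ and $g_k$ be the values of $D$ and $g$ at $(x_{k-1},Z^k)$. Mirror descent [NY83], with the entropy for $u$ and the Euclidean distance for $\theta$, computes $x_k=(U_k,\theta_k)$ by
$$U_{k,i}=\frac{U_{k-1,i}\,e^{\eta_kD_kZ_i^k}}{\sum_jU_{k-1,j}\,e^{\eta_kD_kZ_j^k}},\qquad \theta_k=\theta_{k-1}+\eta_k(1+\lambda-D_k).\tag{1}$$

## 3 Previous Work

For known parameters, Costa, Gadat and Huang prove almost sure convergence of this scheme under step-size conditions. They also bound the error of the averaged iterate by $O(k^{-1/2})$ [CGH24, Theorem 2 and Corollary 2.1].

Chaabouni estimates the parameters from the first $n\ge2$ daily log-returns. The estimator $\hat\sigma_n^2$ is their sample variance, and $\hat\mu_n$ is their sample mean plus $\hat\sigma_n^2/2$. Both are unbiased, with respective variances $2\sigma^4/(n-1)$ and $\sigma^2/n+\sigma^4/(2(n-1))$ [Cha23, Theorems 1 and 2].

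We let $\hat\xi_n$ be these estimators clipped to $\Xi$. For $\hat\xi_1$ we take a fixed point of $\Xi$ at which all assets have the same parameters. The unclipped estimators are U-statistics, hence reverse martingales [Ser80, Chapter 5], and clipping reduces their error. Doob's inequality therefore gives
$$\mathbb E\sup_{j\ge n}|\hat\xi_j-\xi|^2\le C/n.\tag{2}$$

In the implementation of [Cha23, Appendix B], each day's descent continues from the previous day's point and step-size index. We study this warm-started method, with clipping added and without the data-dependent stopping test.

> **Algorithm 1** Online method, after [Cha23, Algorithm 2 and Appendix B]
>
> **Data:** number of days $T$, iterations per day $K$, deterministic steps $\eta_k\ge0$, $U_0=(1/m,\dots,1/m)$, $\theta_0\in\mathbb R$.
>
> **for** $n=1,\dots,T$ **do**
> - Observe the returns of day $n$ and compute $\hat\xi_n$.
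> - For $k=(n-1)K+1,\dots,nK$, simulate a fresh $Z^k$ with parameters $\hat\xi_n$ and apply (1).
> - Hold the strategy $U_{nK}$ over the next day.

We measure its performance by the **regret**
$$\mathcal R_{T,K}(\eta,\xi)=\sum_{n=1}^T\mathbb E\big[J_\xi(U_{nK})-p^\star\big].$$

The closest results that we know on the last iterate are those of Azizian et al. For an optimistic variant of entropic SMD with polynomial steps, they obtain a local rate $O(k^{-1/2+\delta})$ in Bregman divergence at boundary solutions, for any $\delta>0$ [AIMM21]. Without noise, they show that a coordinate whose optimal value and optimal gradient both vanish can decay like $1/(\eta k)$ [AIMM22, Example 3.2]. Our example builds on that slowdown. The new contributions are a stochastic lower bound valid for all deterministic schedules and a matching global upper bound, both with estimated parameters and explicit dependence on $K$.

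## 4 Our Results

### 4.1 A market with two marginal assets

Let $m\ge4$ and give every asset the volatility $\sigma_-$. Set $\mu_1=\mu_2=\mu_+$ and $u^\circ=(\frac12,\frac12,0,\dots,0)$. The value $p^\circ=J(u^\circ)$ depends only on the first two assets, and $e^{\mu_+}<-p^\circ<(1+\lambda)e^{\mu_+}$. We can therefore define $\mu^\circ\in(\mu_-,\mu_+)$ by
$$(1+\lambda)e^{\mu^\circ}=-p^\circ.\tag{3}$$

Let $\xi^\circ$ be the market with $\mu_i=\mu^\circ$ for all $i\ge3$. In this market, assets $3,\dots,m$ are exactly at the threshold of being worth holding. Let $\xi^\varepsilon$ be the same market, except that
$$\mu_3=\mu^\circ+2\varepsilon,\qquad\mu_4=\mu^\circ+\varepsilon.$$

**Proposition 1.** *The optimal strategy for $\xi^\circ$ is $u^\circ$. There is a constant $a>0$ such that, as $\varepsilon\downarrow0$, the optimal strategy for $\xi^\varepsilon$ satisfies*
$$u_1^\star=u_2^\star\to\tfrac12,\qquad u_3^\star=(2a+o(1))\,\varepsilon,\qquad u_4^\star=(a+o(1))\,\varepsilon.$$

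The proof is in Appendix A.3.

### 4.2 Rate of Convergence

#### 4.2.1 Lower bound

Our main result places no monotonicity or boundedness condition on the steps. The market is chosen before the steps, so they may depend on it as well as on $T$ and $K$.

**Theorem 2.** *Let $m\ge4$. For all $T,K\ge1$, there is a market $\xi\in\Xi$ such that every deterministic step-size sequence $\eta$ satisfies*
$$\mathcal R_{T,K}(\eta,\xi)\ge c\,\Big(\frac T{K^2}\Big)^{1/3}.$$

The proof, given in Appendix A.4, uses $\xi^\varepsilon$ with $\varepsilon$ of order $(KT)^{-1/3}$. Keeping assets 1 and 2 balanced limits the total length of the steps. Within this limit, the drift of $\log(U_3/U_4)$ is too weak to bring it to its target $\log2$. Noise can move it that far, but cannot concentrate it there.

#### 4.2.2 Upper bound

The lower bound is attained, up to an additive term, by a sequence that depends on neither the market nor the horizon.

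**Theorem 3.** *Let $m\ge2$ and*
$$\eta_k=\frac1{k^{2/3}+\log(eK)\sqrt{Kk}}.$$
*Then, for all $T,K\ge1$ and all $\xi\in\Xi$,*
$$\mathcal R_{T,K}(\eta,\xi)\le C\Big[\Big(\frac T{K^2}\Big)^{1/3}+\log^3(eK)\Big].$$

The proof is in Appendix A.5. The main difficulty is to show that early estimation errors do not push a weight far below its optimal value, however small that value is. Both theorems rely on the function $\log u_i+r_i\theta-\theta^2/2$, whose drift has a simple form because the assets are independent.

**Corollary 4.** *Let $m\ge4$, and consider deterministic step sizes.*

*(i) If $K\le\sqrt T/\log^5(eT)$, then both $\inf_\eta\sup_\xi\mathcal R_{T,K}$ and $\sup_\xi\inf_\eta\mathcal R_{T,K}$ are of order $(T/K^2)^{1/3}$.*

*(ii) Regret at most $R$ on all of $\Xi$ requires $K\ge c\sqrt T/R^{3/2}$. With $K=\lceil\sqrt T\rceil$, regret $C\log^3(eT)$ is attainable.*

*(iii) Suppose (1) is run with the true parameters, as in [CGH24]. For all large $T$,*
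$$c\,T^{1/3}\le\inf_\eta\sup_{\xi\in\Xi}\sum_{k=1}^T\mathbb E\big[J_\xi(U_k)-p^\star\big]\le C\,T^{1/3}.$$
*In particular, no single sequence has last-iterate error $o(k^{-2/3})$ uniformly on $\Xi$.*

*Proof.* Parts (i) and (ii) follow directly from the two theorems. For (iii), take $K=1$ and $\hat\xi_n=\xi$ in both proofs. Then (2) is trivial. In Step 1 of Appendix A.4, the first $n_0$ simulations replace the first $n_0$ observations and have the same law. The preliminary case $\varepsilon^2T<1$ of that proof does not occur for large $T$. $\square$

### 4.3 Comparison with projection

The barrier comes from the mirror step. To see this, we apply the standard strongly convex analysis of [HAK07]. Projected methods with a parameter learned in parallel are studied in [JS16], and we claim no novelty for the argument.

**Proposition 5.** *Let $\theta_\pm$ and $\kappa$ be as in Lemma 6, and let $\Pi$ be the Euclidean projection onto $\Delta_m\times[\theta_-,\theta_+]$. Start in this set, take $K=1$, and replace (1) by $x_k=\Pi\big(x_{k-1}-\frac2{\kappa k}g_k\big)$. Then the regret is at most $C\log(eT)$ for all $\xi\in\Xi$.*

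*Proof.* Let $v_k=\mathbb E|x_k-x^\star|^2$. By Lemma 6(i), the bias of $g_k$ is at most $C|\hat\xi_k-\xi|$. Expanding the square and using strong convexity, Young's inequality and (2), we get
$$\mathbb E\,p_\xi(x_{k-1})-p^\star\le\frac{\kappa k}4(v_{k-1}-v_k)-\frac\kappa4v_{k-1}+\frac Ck.$$
The terms in $v$ telescope when summed over $k\le T+1$. $\square$

## 5 Conclusion & Future Work

For a fixed number $m\ge4$ of assets, deterministic tuning can reduce the worst-case regret of Algorithm 1 to order $(T/K^2)^{1/3}$, up to an additive $\log^3(eK)$, and no further.

Several questions remain open. The two bounds differ by logarithmic terms when $K$ is close to or above $\sqrt T$, and we have not tracked the dependence on $m$ or $\alpha$. The lower bound does not cover averaged iterates, restarts, or steps and stopping rules that depend on the data. Any of these might remove the barrier while keeping the explicit update. Finally, the upper bound uses the independence of the assets, so correlated markets would need a new argument.

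## A Omitted proofs

Let $\mathcal F_k$ be generated by all the market observations and by $Z^1,\dots,Z^k$. Write $n(k)=\lceil k/K\rceil$. Given $\mathcal F_{k-1}$, the vector $Z^k$ has parameters $\hat\xi_{n(k)}\in\Xi$. Hence each conditional moment of $g_k$ is bounded by a constant.

### A.1 Properties of the objective

Define $G_i(x)=-\mathrm{Cov}_\xi(Z_i,D)$, and write $\partial_i$ for $\partial/\partial u_i$. The expression of $g$ gives
$$\langle\nabla p_\xi(x),x\rangle=p_\xi(x),\qquad \partial_ip_\xi+r_i\,\partial_\theta p_\xi=G_i-(1+\lambda)r_i.\tag{4}$$

**Lemma 6.** *There are constants $0<\theta_-<\theta_+$ and $\kappa>0$ such that the following hold for $\xi,\xi'\in\Xi$ and $x,x'\in\Delta_m\times\mathbb R$.*

*(i) $|\nabla p_\xi(x)-\nabla p_{\xi'}(x')|\le C(|x-x'|+|\xi-\xi'|)$.*

*(ii) $\partial_\theta p_\xi\le-c$ for $\theta\le\theta_-$, and $\partial_\theta p_\xi\ge c$ for $\theta\ge\theta_+$.*

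*(iii) The function $p_\xi$ is $\kappa$-strongly convex on $\Delta_m\times[\theta_-/2,2\theta_+]$. Moreover,*
$$J_\xi(u)-p^\star\ge c|u-u^\star|^2,\qquad p_\xi(x)-p^\star\ge\frac{c|x-x^\star|^2}{1+|\theta|}.$$

*(iv) We have $0\le G_i\le Cu_i$. Also, $G_i=0$ for $\theta\le0$ and $G_i\le C/\theta^2$ for $\theta>0$. The ratio $G_i/u_i$ extends to a continuous positive function on $\Delta_m\times[\theta_-,\theta_+]\times\Xi$.*

*(v) $G_i(x^\star)\ge p^\star+(1+\lambda)r_i$, with equality if $u_i^\star>0$.*

*Proof.* (i) Choose $i$ with $u_i\ge1/m$, and let $f_i$ be the density of $Z_i$, extended by zero. Integrating first in $Z_i$, we find that the second derivative of $p_\xi$ in the direction $(v,t)$ is
$$\frac{\lambda}{\alpha u_i}\,\mathbb E\Big[f_i(s)\Big(t-v_is-\sum_{j\ne i}v_jZ_j\Big)^2\Big],\qquad s=\frac{\theta-\sum_{j\ne i}u_jZ_j}{u_i}.\tag{5}$$
The function $(1+s^2)f_i(s)$ is continuous and uniformly bounded. Hence the Hessian is bounded and jointly continuous in $(x,\xi)$.

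For the dependence on $\xi$, differentiate the density of $Z$ in $\mathbb E_\xi\, g(x,Z)$ and apply the Cauchy–Schwarz inequality. Both $g$ and the score have bounded second moments on $\Xi$.

(ii) This follows from $\partial_\theta p_\xi=\lambda\big(\mathbb P(\langle Z,u\rangle\le\theta)/\alpha-1\big)$ and $\min_iZ_i\le\langle Z,u\rangle\le\max_iZ_i$.

(iii) If $\theta>0$, then $s>0$ on a nonempty open set of values of $(Z_j)_{j\ne i}$. Thus (5) vanishes only if $(v,t)$ is a multiple of $(u,\theta)$. For a direction with $\sum_jv_j=0$, this forces $(v,t)=0$. Compactness gives strong convexity.

By (ii), the minimum over $\theta$ is attained in $[\theta_-,\theta_+]$, which gives the bound on $J_\xi$. Convexity extends the local quadratic growth to
$$p_\xi(x)-p^\star\ge c\min\big(|x-x^\star|^2,|x-x^\star|\big).$$
We conclude using $|x-x^\star|\le C(1+|\theta|)$.

(iv) Let $F$ be the distribution function of $\sum_{j\ne i}u_jZ_j$, and let $Z_i'$ be an independent copy of $Z_i$. By independence of the assets,
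$$G_i=\frac\lambda\alpha\,\mathbb E\Big[(Z_i-Z_i')_+\big(F(\theta-u_iZ_i')-F(\theta-u_iZ_i)\big)\Big]\ge0.$$

Suppose $u_i\le1/2$. Then another weight is at least $1/(2m)$. So $F'$ is uniformly bounded, jointly continuous in its argument and in $(u,\xi)$, and positive on $(0,\infty)$. Therefore
$$\frac{G_i}{u_i}=\frac\lambda\alpha\,\mathbb E\Big[(Z_i-Z_i')_+\int_{Z_i'}^{Z_i}F'(\theta-u_is)\,ds\Big]$$
is bounded and continuous up to $u_i=0$, and it is positive when $\theta>0$.

Suppose $u_i\ge1/2$. Then $G_i$ is bounded and continuous by (4) and (i). When $\theta>0$, the event $Z_i'<\theta/u_i<Z_i$ shows that it is positive.

Finally, $D$ is constant when $\theta\le0$. When $\theta>0$, we have $G_i\le\frac\lambda\alpha\mathbb E[Z_i\mathbf 1_{\{|Z|>\theta\}}]\le C/\theta^2$.

(v) At $x^\star$, we have $\partial_\theta p_\xi=0$ and $\partial_ip_\xi\ge\sum_ju_j^\star\partial_jp_\xi$, with equality if $u_i^\star>0$. Now apply both identities in (4). $\square$

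### A.2 Properties of the descent

Fix a reference market $\xi\in\Xi$, which need not be the true one. Let $d_k=|\hat\xi_{n(k)}-\xi|$, and define
$$Y_i(x)=\log u_i+r_i\theta-\frac{\theta^2}2,\qquad B(x)=\sum_iu_i^\star\log\frac{u_i^\star}{u_i}+\frac{(\theta-\theta^\star)^2}2.$$

**Lemma 7.** *There are random variables $0\le\rho_k\le\eta_k^2|g_k|^2$ and martingales $M^i$ such that*
$$B(x_k)-B(x_{k-1})=-\eta_k\langle g_k,x_{k-1}-x^\star\rangle+\rho_k,\tag{6}$$
$$Y_i(x_k)-Y_i(x_{k-1})=\eta_kh_{k,i}+M_k^i-M_{k-1}^i-\rho_k.\tag{7}$$
*The increment of $M^i$ has conditional variance at most $C\eta_k^2(1+\theta_{k-1}^2)$. The drift satisfies $|h_{k,i}|\le C(1+|\theta_{k-1}|)$ and*
$$h_{k,i}\ge p^\star+(1+\lambda)r_i-CU_{k-1,i}-Cd_k(1+|\theta_{k-1}|).\tag{8}$$

*Proof.* Expand the logarithm of the denominator in (1) to second order in $\eta_k$. Its second derivative is a variance of the coordinates of $D_kZ^k$, so it lies in $[0,|g_k|^2]$. Expanding $\theta_k^2$ as well, we see that the increment of $\log u_i-\theta^2/2$ is
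$$\eta_k\big(\langle g_k,x_{k-1}\rangle-g_{k,i}\big)-\rho_k,$$
where $\rho_k$ does not depend on $i$. This gives (6). It also gives (7), with $h_{k,i}$ the conditional mean of $\langle g_k,x_{k-1}\rangle-g_{k,i}-r_ig_{k,\theta}$.

By (4) and Lemma 6(i), $h_{k,i}$ is within $Cd_k(1+|\theta_{k-1}|)$ of
$$p_\xi(x_{k-1})+(1+\lambda)r_i-G_i(x_{k-1}).$$
Lemma 6(iv) now gives (8). $\square$

**Lemma 8.** *Let real sequences satisfy $V_l=V_{l-1}+b_l+M_l-M_{l-1}$ for $j<l\le k$. Suppose that $b_l\le\bar b$ for all $l$, and that $b_l\le a_l$ whenever $V_{l-1}>h$, where $\bar b,a_l\ge0$. Then*
$$\max_lV_l\le\max(V_j,h)+\bar b+\sum_la_l+2\max_l|M_l-M_j|.$$

*Proof.* Given $l$, sum the increments from the last index at most $l$ at which $V\le h$. If there is no such index, sum them from $j$. $\square$

By Lemma 6(ii), this applies to both $\theta$ and $-\theta$. We obtain, pathwise for all $j<k$,
$$\max_{j\le l\le k}|\theta_l|\le\max(|\theta_j|,\theta_+)+C\max_{j<l\le k}\eta_l+2\max_{j\le l\le k}|M_l^\theta-M_j^\theta|,\tag{9}$$
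where $M^\theta$ is a martingale whose increments are bounded by $C\eta_l$.

### A.3 Optimal strategy in the example

*Proof of Proposition 1.* Let $\theta^\circ$ be the $\alpha$-quantile of $\langle Z,u^\circ\rangle$, and let $x^\circ=(u^\circ,\theta^\circ)$. Consider the market $\xi^\circ$ at the point $x^\circ$, where $\partial_\theta p=0$. Symmetry and (4) give $\partial_1p=\partial_2p=p^\circ$. For $i\ge3$ we have $G_i=0$, so (3) and (4) give $\partial_ip=p^\circ$. Hence $x^\circ$ is optimal.

Now let $x^\star$ and $p^\star$ refer to $\xi^\varepsilon$. Using the same normal variables in both markets gives
$$|p_{\xi^\varepsilon}(x)-p_{\xi^\circ}(x)|\le C\varepsilon(u_3+u_4).$$
With Lemma 6(iii), this yields
$$0\ge p^\star-p^\circ\ge c|x^\star-x^\circ|^2-C\varepsilon|x^\star-x^\circ|.$$
Thus $x^\star=x^\circ+O(\varepsilon)$ and $p^\star=p^\circ+O(\varepsilon^2)$. Uniqueness of the minimizer gives $u_1^\star=u_2^\star$.

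By (3), the quantity $p^\star+(1+\lambda)r_i$ equals $2|p^\circ|\varepsilon+O(\varepsilon^2)$ for $i=3$ and $|p^\circ|\varepsilon+O(\varepsilon^2)$ for $i=4$. Both are positive for small $\varepsilon$. Lemma 6(iv)–(v) then shows that $u_3^\star,u_4^\star>0$ and that these two quantities equal $G_3(x^\star)$ and $G_4(x^\star)$. By Lemma 6(iv) and symmetry, $G_3(x^\star)/u_3^\star$ and $G_4(x^\star)/u_4^\star$ have the same positive limit. $\square$

### A.4 Lower bound

*Proof of Theorem 2.* Let $\gamma>0$ be a small constant, to be chosen last, and set
$$\varepsilon=\gamma(KT)^{-1/3}.$$
Until the end of the proof, the constants $c,C$ do not depend on $\gamma$. Since $\varepsilon^2T=\gamma^2(T/K^2)^{1/3}$, it suffices to show that the regret is at least $c\varepsilon^2T$.

If $\varepsilon^2T<1$, take the market $\xi^\circ$. On the first day all assets are treated alike, so $\mathbb EU_K=U_0$. By Lemma 6(iii) and Jensen's inequality, this day alone costs at least $c|U_0-u^\circ|^2\ge c$.

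Assume from now on that $\varepsilon^2T\ge1$, and take the market $\xi^\varepsilon$, with optimal strategy $u^\star$. We may assume that the regret is at most $\varepsilon^2T$. Define
$$z_k=\log\frac{U_{k,1}}{U_{k,2}},\qquad y_k=\log\frac{U_{k,3}}{U_{k,4}}.$$
Each increment of these sequences has the form $\eta_k\zeta$, with $\zeta=D_k(Z_i^k-Z_j^k)$. The variable $Z_i^k-Z_j^k$ has a bounded conditional density, and $D_k$ takes only two values, both at least $1$. Hence, for every interval $I$,
$$\mathbb P(\zeta\in I\mid\mathcal F_{k-1})\le C|I|,\qquad\text{and so}\qquad\mathrm{Var}(\zeta\mid\mathcal F_{k-1})\ge c.\tag{10}$$

**Step 1: the early data do not rank assets 3 and 4.**

Let $n_0=\lfloor\delta/\varepsilon^2\rfloor$ and $k_0=Kn_0$. The Kullback–Leibler divergence between the first $n_0$ observations under $\xi^\varepsilon$ and under $\xi^\circ$ is at most $5\delta/(2\sigma_-^2)$. By Pinsker's inequality, we can fix $\delta\le1/2$ so that the total variation distance is at most $1/8$. For small $\gamma$, we have $\delta/(2\varepsilon^2)\le n_0\le T/2$.

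The variable $y_{k_0}$ is a function of these observations and of independent simulation noise. Under $\xi^\circ$, its law is symmetric. Therefore $\mathbb P(y_{k_0}\le0)\ge3/8$ under $\xi^\varepsilon$. By (2), for a large constant $C_0$, the event
$$\Omega=\{y_{k_0}\le0\}\cap\Big\{\sup_{n\ge n_0}|\hat\xi_n-\xi^\circ|\le C_0\varepsilon\Big\}$$
has probability at least $1/4$.

In Steps 2 to 4, all probabilities and expectations are conditional on $\Omega$. Since $\Omega\in\mathcal F_{k_0}$, the conditional laws of later simulations are unchanged. The conditional regret is at most $4\varepsilon^2T$. We use $\xi^\circ$ as the reference market for $G_i$ and $Y_i$, so $d_k\le C_0\varepsilon$ for $k>k_0$.

**Step 2: small regret limits the steps.**

We show that every set $I\subseteq\{k_0+1,\dots,KT\}$ satisfies
$$\sum_{l\in I}\eta_l^2\le1\quad\Longrightarrow\quad\varepsilon\sum_{l\in I}\eta_l\le C\sqrt\gamma.\tag{11}$$

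Let $\varphi(z)=1-e^{-z^2}$ and $A_k=\mathbb E\varphi(z_k)+\varepsilon^2$. Since $u_1^\star=u_2^\star\ge1/4$, we have $\varphi(z_k)\le C|U_k-u^\star|^2$. Lemma 6(iii) gives
$$\sum_{n_0<n\le T}A_{nK}\le C\varepsilon^2T.$$

Let $\zeta=D_k(Z_1^k-Z_2^k)$. By the symmetry of assets 1 and 2 and Lemma 6(i),
$$|\mathbb E[\zeta\mid\mathcal F_{k-1}]|\le C\big(|U_{k-1,1}-U_{k-1,2}|+\varepsilon\big)\le C\big(\sqrt{\varphi(z_{k-1})}+\varepsilon\big).$$
Also $|\varphi'|\le C\sqrt\varphi$, $\varphi''\ge2-C\varphi$ and $|\varphi'''|\le C$. Taylor's formula and (10) thus give
$$A_k\ge(1-C_1\eta_k)A_{k-1}+c\eta_k^2$$
whenever $\eta_k\le\bar\eta$, for a small constant $\bar\eta\le1/C_1$. When $\eta_k>\bar\eta$, the first part of (10) gives $A_k\ge c$. With $t_k=\min(\eta_k/\bar\eta,1)$, both cases give
$$A_k\ge(1-t_k)A_{k-1}+ct_k^2.$$

Define $\beta_{k_0}=\varepsilon^2$ and $\beta_k=(1-t_k)\beta_{k-1}+t_k^2$. Then $0<\beta_k\le1$ and $\beta_k\le CA_k$. Minimizing over $t_k$ gives $\beta_k\ge\beta_{k-1}-\beta_{k-1}^2/4$, and hence
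$$1/\beta_k\le1/\beta_{k-1}+1/3.\tag{12}$$

Call a day $n\in(n_0,T]$ *calm* if $\beta_{nK}\le1/(6K)$. At most $CK\varepsilon^2T$ of these days are not calm.

On a calm day, (12) gives $\beta_k\le\frac32\beta_{nK}\le1/(4K)$ for $(n-1)K\le k\le nK$. In particular, $t_k\le1/2$ for every step of that day. Since $t^2/\beta\ge2t-\beta$, each such step satisfies
$$\log\frac{\beta_k}{\beta_{k-1}}\ge\log(1+t_k-\beta_{k-1})\ge\frac{t_k}2-2\beta_{k-1}.$$

Consider $\Psi_n=\log\min\big(\beta_{nK},1/(4K)\big)$. Over a calm day, it increases by at least $\frac12\sum t_k-3K\beta_{nK}$, where the sum runs over that day. Over any other day, it decreases by at most $\log(3/2)$. Moreover, $\Psi_T-\Psi_{n_0}\le2\log(1/\varepsilon)$. It follows that
$$\sum_{k\text{ in calm days}}\eta_k\le C\big(K\varepsilon^2T+\log(1/\varepsilon)\big).$$

The other days contain at most $CK^2\varepsilon^2T$ steps. By the Cauchy–Schwarz inequality, they contribute at most $CK\sqrt{\varepsilon^2T}\le CK\varepsilon^2T$ to $\sum_{l\in I}\eta_l$. Since $K\varepsilon^3T=\gamma^3$ and $\varepsilon\le\gamma$, this proves (11).

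**Step 3: each later iterate misses the optimum with constant probability.**

Fix $k\in(k_0,KT]$. For a small constant $\omega$, let
$$\mathcal S=\{|U_k-u^\star|\le\omega\varepsilon\}.$$
By Proposition 1, on $\mathcal S$ we have
$$U_{k,3},\,U_{k,4}\le C_2\varepsilon,\qquad|y_k-\log2|\le C\omega+o(1),\tag{13}$$
where $o(1)$ tends to zero with $\gamma$. We claim that $\mathbb P(\mathcal S)\le1-c$.

Write $y_l-y_{l-1}=\eta_lf_l+M_l-M_{l-1}$, where $M$ is a martingale. By Lemma 6(i) and (4),
$$f_l=(\partial_4p_{\xi^\circ}-\partial_3p_{\xi^\circ})(x_{l-1})+O(\varepsilon)=(G_4-G_3)(x_{l-1})+O(\varepsilon).\tag{14}$$
The function $p_{\xi^\circ}$ is convex and symmetric in $(u_3,u_4)$. Hence $(\partial_3p_{\xi^\circ}-\partial_4p_{\xi^\circ})(u_3-u_4)\ge0$. It follows that $f_l\le C\varepsilon$ whenever $y_{l-1}\ge0$.

Let $q\le1$ be a small constant. We distinguish two cases.

*First case: $\sum_{k_0<l\le k}\eta_l^2\le q$.* Apply Lemma 8 with $h=0$, recalling that $y_{k_0}\le0$. By (11) and Doob's inequality,
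$$\mathbb E(y_k)_+\le C(\sqrt q+\sqrt\gamma).$$
Fix $q$ so that this is at most $1/4$ for small $\gamma$. By (13), $\mathcal S$ implies $y_k\ge1/2$ when $\omega$ and $\gamma$ are small. Therefore $\mathbb P(\mathcal S)\le1/2$.

*Second case: $\sum_{k_0<l\le k}\eta_l^2>q$.* Let $j>k_0$ be the largest index such that $s^2:=\sum_{l=j}^k\eta_l^2>q$. The step $\eta_j$ may be arbitrarily large, but (11) applies to $\{j+1,\dots,k\}$. Write
$$y_k-\log2=w+N+\sum_{l=j+1}^k\eta_lf_l,$$
where $w=y_{j-1}+\eta_jf_j-\log2$ is $\mathcal F_{j-1}$-measurable and $N=M_k-M_{j-1}$.

Given $\mathcal F_{j-1}$, the variable $N$ is centered. Its variance is at least $cs^2$ by (10), and its fourth moment is at most $Cs^4$ by the Burkholder and Minkowski inequalities. Thus $w+N$ has conditional second moment at least $w^2+cs^2$ and conditional fourth moment at most $C(w^4+s^4)$. The Paley–Zygmund inequality gives a constant $c_1>0$ such that
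$$\mathbb P\big(|w+N|\ge c_1\sqrt q\big)\ge c_1.$$

Set $\nu=c_1\sqrt q/2$ and $R=\sum_{l=j+1}^k\eta_l|f_l|$. Step 4 shows that, for small $\gamma$,
$$\mathbb P\big(\mathcal S\cap\{R>\nu\}\big)\le\nu.\tag{15}$$
Choose $\omega$ and $\gamma$ so that the bound on $|y_k-\log2|$ in (13) is less than $\nu$. Then $\mathcal S\cap\{R\le\nu\}$ implies $|w+N|<2\nu$. Hence
$$\mathbb P(\mathcal S)\le1-c_1+\nu\le1-c_1/2.$$

**Step 4: proof of (15).**

We have no control of $\theta_j$, so we treat large and moderate values of $\theta$ separately. Let $H\ge\max(1,2\theta_+)$. Let $\tau$ be the first $l\in[j,k]$ with $|\theta_l|\le H$, and set $\tau=k$ if there is none. By (11), (14) and Lemma 6(iv),
$$R\le C(\sqrt\gamma+R_1+R_2),$$
where
$$R_1=\sum_{l=j+1}^k\frac{\eta_l}{\theta_{l-1}^2}\mathbf 1_{\{\theta_{l-1}>H\}},\qquad R_2=\sum_{l=\tau+1}^k\eta_l\,(U_{l-1,3}+U_{l-1,4}).$$

*Bound on $R_1$.* Fix a bounded nondecreasing $C^2$ function $\chi$ with $\chi'=0$ on $(-\infty,1/2]$ and $\chi'(t)=t^{-2}$ on $[1,\infty)$. Let $\psi(\theta)=\chi(\theta/H)/H$. Lemma 6(ii) and Taylor's formula give
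$$\mathbb E[\psi(\theta_l)\mid\mathcal F_{l-1}]\le\psi(\theta_{l-1})-c\eta_l\psi'(\theta_{l-1})+C\eta_l^2/H^3.$$
Summing over $j<l\le k$ and using $|\psi|\le C/H$, we obtain $\mathbb ER_1\le C/H$.

*Bound on $R_2$.* This term vanishes if $\tau=k$. On $\{\tau<k\}$, define $\Theta=1+\max_{\tau\le l\le k}|\theta_l|$ and
$$W=C\Theta^2+2\sum_{i=3,4}\max_{\tau\le l\le k}|M_l^i-M_\tau^i|+\sum_{l=j+1}^k\rho_l.$$
Set both variables to zero on $\{\tau=k\}$. Since $\tau$ is a stopping time, (9) and Doob's inequality give $\mathbb E\Theta^2\le CH^2$. Lemma 7 then gives $\mathbb EW\le CH^2$. In particular, $\mathbb P(W>H^3)\le C/H$.

For the reference market $\xi^\circ$ and $i\in\{3,4\}$, the first two terms on the right of (8) cancel by (3). Sum (7) from $l+1$ to $k$ and use (11). For $\tau\le l<k$, we get
$$\log U_{l,i}\le\log U_{k,i}+W+C\sum_{t=l+2}^k\eta_tU_{t-1,i}.$$
Here the term $t=l+1$, which is at most $C$, has been absorbed in $W$.

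On $\mathcal S\cap\{W\le H^3\}$, backward induction on $l$ now gives
$$U_{l,i}\le C_2\,e^{H^3+1}\varepsilon\qquad(\tau\le l\le k).$$
Indeed, this holds for $l=k$ by (13). If it holds at all indices after $l$, then (11) bounds the last term of the preceding inequality by $Ce^{H^3}\sqrt\gamma$, which is at most $1$ for small $\gamma$. On the same event, (11) then gives $R_2\le Ce^{H^3}\sqrt\gamma$.

Consequently, once $\gamma$ is small enough in terms of $H$ and $\nu$,
$$\mathbb P\big(\mathcal S\cap\{R>\nu\}\big)\le\frac C{H\nu}+\frac CH.$$
Choosing $H$ large and then $\gamma$ small proves (15). None of these choices depends on $T$, $K$, $k$ or $\eta$.

**Step 5: summing over the days.**

We return to unconditional probabilities. Since $\mathbb P(\Omega)\ge1/4$, Step 3 gives $\mathbb P(|U_{nK}-u^\star|>\omega\varepsilon)\ge c$ for every $n\in(n_0,T]$. There are at least $T/2$ such days. By Lemma 6(iii), each costs at least $c\varepsilon^2$. $\square$

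### A.5 Upper bound

*Proof of Theorem 3.* We use the true market $\xi$ as the reference market. Write $L=\log(eK)$ and $\mathcal E_k=p_\xi(x_k)-p^\star$, so that $J_\xi(U_k)-p^\star\le\mathcal E_k$. All maxima and random sums below run over $k\le KT$. The steps satisfy
$$\sum_k\eta_k^2\le C,\qquad\sum_k\frac{\eta_k}{\sqrt{n(k)}}\le\sum_{k\le K^3}\frac1{Lk}+\sqrt K\sum_{k>K^3}k^{-7/6}\le C.\tag{16}$$

**Step 1: no weight falls far below its optimal value.**

Define
$$\Theta=1+\max_k|\theta_k|,\qquad A=\sum_k\eta_kd_k,\qquad\Lambda=\max_k\max_{i:\,u_i^\star>0}\Big(\log\frac{u_i^\star}{U_{k,i}}\Big)_+.$$
By (9), (16) and Burkholder's inequality, $\mathbb E[\Theta^4\mid\mathcal F_0]\le C$. The variable $A$ is $\mathcal F_0$-measurable, and $\mathbb EA^2\le C$ by (2), (16) and Minkowski's inequality.

Suppose $u_i^\star>0$. Lemma 6(iv)–(v) gives $p^\star+(1+\lambda)r_i\ge cu_i^\star$. By (8), there is thus a constant $c_2\in(0,1)$ such that $h_{k,i}\ge-Cd_k\Theta$ whenever $U_{k-1,i}\le c_2u_i^\star$.

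Apply Lemma 8 pathwise to $V_k=\log u_i^\star-Y_i(x_k)$, with
$$h=\log(1/c_2)+C\Theta^2,\qquad a_k=C\eta_kd_k\Theta+\rho_k,\qquad\bar b=C\Theta+\sum_k\rho_k.$$
This gives
$$\Lambda\le C\Big(\Theta^2+\Theta A+\sum_k\rho_k+\max_{i,k}|M_k^i-M_0^i|\Big).$$
Each term has a bounded second moment, by the bounds above, Lemma 7, (16) and Doob's inequality. Hence $\mathbb E\Lambda^2\le C$.

For $a\ge0$ and $b>0$, we have
$$a\log(a/b)-a+b\le|a-b|\big(1+(\log(a/b))_+\big).$$
Summing this over the assets and using both inequalities of Lemma 6(iii), we obtain
$$B(x_k)\le W\sqrt{\mathcal E_k},\qquad\text{where } W=C(\Lambda+\Theta^2)\text{ and }\mathbb EW^2\le C.\tag{17}$$

**Step 2: the sum over all iterations.**

By Lemma 6(i), the bias of $g_k$ is at most $Cd_k$. By Lemma 6(iii),
$$Cd_k|x_{k-1}-x^\star|\le\tfrac12\mathcal E_{k-1}+C'd_k^2\Theta.$$
Moreover, $\mathbb E[d_k^2\Theta]\le C/n(k)$. Taking expectations in (6) and using convexity therefore gives
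$$\frac12\,\mathbb E\mathcal E_{k-1}\le\frac{\mathbb EB(x_{k-1})-\mathbb EB(x_k)}{\eta_k}+\frac C{n(k)}+C\eta_k.$$

Let $\delta_1=1/\eta_1$ and $\delta_k=1/\eta_k-1/\eta_{k-1}$ for $k\ge2$. Then $0\le\delta_k\le k^{-1/3}+L\sqrt{K/k}$. Summation by parts bounds the sum of the first terms on the right by $\sum_k\delta_k\mathbb EB(x_{k-1})$. By (17),
$$\delta_k\mathbb EB(x_{k-1})\le\tfrac14\mathbb E\mathcal E_{k-1}+C\delta_k^2.$$
We conclude that
$$\sum_{k=1}^{KT}\mathbb E\mathcal E_{k-1}\le C\sum_{k=1}^{KT}\Big(\delta_k^2+\frac1{n(k)}+\eta_k\Big)\le C\big((KT)^{1/3}+KL^2\log(eKT)\big).\tag{18}$$

**Step 3: the last iterate of each day.**

Let $P$ be the block-diagonal matrix with blocks $\mathrm{diag}(U_{k-1})-U_{k-1}U_{k-1}^\top$ and $1$. It satisfies $0\preceq P\preceq I$. Taylor's formula applied to (1) gives
$$x_k-x_{k-1}=-\eta_kPg_k+O(\eta_k^2|g_k|^2),\qquad|x_k-x_{k-1}|\le\eta_k|g_k|.$$
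For any vectors $v,v'$, we have $-\langle v,Pv'\rangle\le|v-v'|^2/4$. Apply this to the true and estimated gradients at $x_{k-1}$. Since $\nabla p_\xi$ is bounded and Lipschitz, we get
$$\mathbb E\mathcal E_k\le\mathbb E\mathcal E_{k-1}+C\Big(\frac{\eta_k}{n(k)}+\eta_k^2\Big).$$

Thus $\mathbb E\mathcal E_{nK}$ is at most the average of $\mathbb E\mathcal E_{k-1}$ over day $n$, plus the sum of these error terms over that day. By (16), the error terms of all days add up to at most $C$. Dividing (18) by $K$ gives
$$\mathcal R_{T,K}(\eta,\xi)\le C\big((T/K^2)^{1/3}+L^2\log(eKT)\big).$$

Finally, let $\ell=(\log(T/K^2))_+$. Then $\log(eKT)\le3L+\ell$, and
$$L^2\ell\le L^3+\ell^3\le L^3+C(T/K^2)^{1/3}.$$
This gives the stated bound. $\square$
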